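\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{microtype}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\CRIT}{\mathrm{Crit}}
\newcommand{\DIST}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\gr}{\mathrm{gr}}
\numberwithin{equation}{section}

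\title[Stable sets of degenerate saddle points]{Structure and dimension of the stable sets of degenerate saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The points that a gradient flow carries into a non-degenerate saddle form a smooth disk. For the degenerate saddles that they call tamed and weakly strict, Achour, Hryniewicz and Westdickenberg showed that these points form a set of measure zero. We prove that, for a real-analytic gradient flow, the points attracted by any subanalytic set of critical points, however degenerate, form a countable union of $C^1$ submanifolds. We bound the dimension of this union in terms of the principal curvatures of the level sets. For weakly strict saddles this removes the tameness assumption, as was conjectured, and replaces measure zero by a sharp bound on the codimension. The proof starts from the recent non-oscillation theorem for gradient trajectories and blows up the flow repeatedly, one time scale after another.
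\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

When a gradient flow is used to minimize a function, one hopes that few initial conditions lead to saddle points. If the Hessian at a saddle is invertible, the stable manifold theorem describes these initial conditions completely. Objective functions in machine learning tend to have degenerate and non-isolated saddles, and there even the measure of the attracted set is hard to determine. This paper provides a substitute for the stable manifold theorem that holds at all critical points of a real-analytic function, and applies it to saddle avoidance.

\subsection{Basic definitions and the problem}

Throughout, $(M,g)$ is a connected, second countable, real-analytic Riemannian manifold of dimension $d$, and $f:M\to\R$ is real-analytic and non-constant. Submanifolds are embedded, and the dimension of a subset of $M$ is its Hausdorff dimension. We follow the notation of~\cite{AHW}. The flow of $-\nabla f$ is $\varphi^t$, and $\varphi^\infty(w)=\lim_{t\to+\infty}\varphi^t(w)$ whenever the limit exists. The \textbf{strong} and \textbf{weak stable sets} of a subset $C$ of the critical set $\CRIT(f)$ are
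\[
W^s_+(C)=\{w:\varphi^\infty(w)\in C\},\qquad
W^s_-(C)=\Big\{w:\inf_{t\ge0}\DIST(\varphi^t(w),C)=0\Big\},
\]
where only trajectories defined for all $t\geq0$ are considered. By a theorem of {\L}ojasiewicz~\cite{Loj}, a trajectory with an $\omega$-limit point converges to that point. Hence
\begin{equation}\label{eq_weak_strong}
W^s_-(C)=W^s_+(C)\qquad\text{if $C$ is compact.}
\end{equation}

The \textbf{Morse index} $\mu(w_*)$ of a critical point is the number of negative eigenvalues of the Hessian $\nabla^2f(w_*)$. A \textbf{saddle point} is a critical point that is not a local extremum. At a saddle point $w_*$ write
\[
f(\exp v)=f(w_*)+P(v)+O(|v|^{k+1}),\qquad v\in T_{w_*}M,
\]
with $P\ne0$ homogeneous of degree $k\geq2$, and let $p$ be the restriction of $P$ to the unit sphere. Then $\max p\geq0$, and we set
\[
\hat\mu(w_*)=\min\{\text{Morse index of $p$ at $u$}:u\in\CRIT(p),\ p(u)\ge0\}.
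\]
In the terminology of~\cite{AHW}, $w_*$ is \textbf{weakly strict} if $\hat\mu(w_*)\ge1$, and \textbf{tamed} if in addition $\CRIT(p)$ is finite.

The main theorem of Achour, Hryniewicz and Westdickenberg \cite[Theorem~1.6]{AHW} says that $W^s_-(C)$ has measure zero if $C$ is a compact connected component of $\CRIT(f)$ made of tamed weakly strict saddle points. They conjecture that tameness is unnecessary \cite[Conjecture~1.7]{AHW}. In the opposite direction, Szafraniec~\cite{Sz} gave topological conditions under which a stable set has interior points. Much more is known about single trajectories. Their secants converge~\cite{KMP}, and they do not oscillate with respect to subanalytic sets~\cite{Ding,DJK}. These theorems do not say how the trajectories fit together, which is our question.

\medskip

\noindent\textbf{Structure Problem.} What kind of set is $W^s_+(C)$, and how large can its dimension be?

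\subsection{Main results}

The first half of the problem has an answer that requires no assumption on the type of the critical points.

\begin{theorem}\label{thm_structure}
Let $C\subset\CRIT(f)$ be subanalytic in $M$. Then $W^s_+(C)$ is a countable union of $C^1$ submanifolds of $M$, and the restriction of $\varphi^\infty$ to each of them is of class $C^1$.
\end{theorem}

Points and connected components of $\CRIT(f)$ are subanalytic. Since the submanifolds both cover the stable set and lie inside it, we get at once:

\begin{corollary}\label{cor_dichotomy}
If $C\subset\CRIT(f)$ is subanalytic and non-empty, then $\dim W^s_+(C)$ is an integer, namely the largest dimension of a $C^1$ disk contained in $W^s_+(C)$. In particular, either $W^s_+(C)$ has an interior point, or it is a countable union of $C^1$ submanifolds of positive codimension.
\end{corollary}

To estimate the dimension we compare the level sets of $f$ with spheres. By the principal curvatures at a regular point we mean the $d-1$ eigenvalues of the form $\nabla^2f/|\nabla f|$ restricted to $(\nabla f)^\perp$. For $f(x)=|x|^2$ on $\R^d$ they all equal $1/|x|$.

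\begin{definition}\label{defn_index}
Let $w_*\in\CRIT(f)$ and $r=\DIST(\cdot,w_*)$. The \textbf{spherical index} $\iota(w_*)$ is the largest $j\in\{0,\dots,d-1\}$ for which there is $\epsilon\in(0,1)$ such that, at every point where
\begin{equation}\label{eq_test}
0<r<\epsilon,\qquad f>f(w_*),\qquad g(\nabla f,\nabla r)>(1-\epsilon)|\nabla f|,
\end{equation}
at least $j$ principal curvatures are $\le(1-\epsilon)/r$.
\end{definition}

Thus one only looks at points where the level set is almost tangent to a sphere around $w_*$, and counts the directions in which it bends less than that sphere.

\begin{theorem}\label{thm_dimension}
If $C\subset\CRIT(f)$ is subanalytic and non-empty, then
\[
\dim W^s_+(C)\le d+\dim C-\min_{w_*\in C}\iota(w_*).
\]
\end{theorem}

Theorems~\ref{thm_structure} and~\ref{thm_dimension} are proved in Sections~\ref{sec_structure} and~\ref{sec_dimension}. The next lemma connects them with weakly strict saddle points.

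\begin{lemma}\label{lemma_indices}
Let $w_*$ be a saddle point. Then $\iota(w_*)\ge\hat\mu(w_*)$. Moreover, every critical point $w\ne w_*$ close enough to $w_*$ satisfies $\mu(w)\ge\hat\mu(w_*)$.
\end{lemma}

\begin{proof}
Put $m=\hat\mu(w_*)$. In normal coordinates, at the point $ru$ with $|u|=1$,
\[
\nabla f=r^{k-1}(\nabla P(u)+O(r)),\qquad \nabla^2f=r^{k-2}(D^2P(u)+O(r)).
\]
At a critical point $u$ of $p$ one has $\nabla P(u)=kp(u)u$, and the Hessian $D^2p(u)$ is the restriction of $D^2P(u)-kp(u)\langle\cdot,\cdot\rangle$ to $u^\perp$.

Suppose $\iota(w_*)<m$. For $\epsilon=1/n$ pick a point $r_nu_n$ satisfying~\eqref{eq_test} at which fewer than $m$ principal curvatures are $\le(1-\epsilon)/r_n$. We may assume $u_n\to u$. By~\eqref{eq_test}, $p(u)\geq0$ and the unit normals $\nabla f/|\nabla f|$ at these points tend to $u$. So $\nabla P(u)$ is a multiple of $u$, which gives $u\in\CRIT(p)$ and $|\nabla P(u)|=kp(u)$. Therefore the forms
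\[
r_n^{2-k}\big(\nabla^2f-(1-1/n)\,r_n^{-1}|\nabla f|\,g\big)\big|_{(\nabla f)^\perp}
\]
converge to $D^2p(u)$. This form has at least $m$ negative eigenvalues, which contradicts the choice of the points.

Next let $r_nu_n$ be critical points with $0<r_n\to0$ and $u_n\to u$. Then $\nabla P(u)=0$, so $u\in\CRIT(p)$ and $p(u)=0$. Thus $D^2P(u)$ has at least $m$ negative eigenvalues, and so does $\nabla^2f(r_nu_n)$ for large $n$.
\end{proof}

We can now strengthen \cite[Theorem~1.6]{AHW} in both hypothesis and conclusion.

\begin{theorem}\label{thm_weakly_strict}
Let $C$ be a non-empty set of weakly strict saddle points, tamed or not, and let $m=\min_C\hat\mu\ge1$. Then $W^s_+(C)$ is contained in a countable union of $C^1$ submanifolds of dimension at most $d-m$. If $C$ is compact, the same holds for $W^s_-(C)$. If $C$ is a compact connected component of $\CRIT(f)$, then $W^s_-(C)$ is equal to such a union.
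\end{theorem}

\begin{proof}
Let $C_0=\{w\in C:\mu(w)<m\}$. By Lemma~\ref{lemma_indices} this set is discrete, hence countable, and $\iota\ge m$ on it. Theorems~\ref{thm_structure} and~\ref{thm_dimension}, applied to each of its points, take care of $W^s_+(C_0)$.

By the center-stable manifold theorem \cite[Theorem~III.7]{Shub}, each $w\in C\setminus C_0$ has an open neighborhood such that all points whose forward trajectory stays in it lie on one $C^1$ disk of dimension $d-\mu(w)\le d-m$. Countably many of these neighborhoods cover $C\setminus C_0$. The preimages of the corresponding disks under the maps $\varphi^n$, $n\in\N$, cover $W^s_+(C\setminus C_0)$. This proves the first assertion. The others follow from~\eqref{eq_weak_strong} and Theorem~\ref{thm_structure}.
\end{proof}

In particular \cite[Conjecture~1.7]{AHW} holds. (Its second sentence must be read as referring to sets of weakly strict saddle points, since a minimum can attract an open set.) We do not claim that the submanifolds in Theorem~\ref{thm_structure} are disjoint or locally finite, and we do not know whether they can be chosen so.

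The proof of Theorem~\ref{thm_structure} takes as input the non-oscillation theorem, recalled as Theorem~\ref{thm_nonosc} below. It is proved in two recent preprints, one by Ding~\cite{Ding} and one by Do, Jentzen and Kuckuck~\cite{DJK}. The idea of applying a center-stable manifold theorem after a blow-up is that of~\cite{AHW}. Reducing the singularities of a vector field along a non-oscillating trajectory, by means of the associated valuation, is due to Cano, Moussu and Rolin~\cite{CMR} in dimension three. Along formal invariant curves, a reduction in any dimension is carried out in~\cite{LRSV}. Here we need a reduction along every gradient trajectory in every dimension, and we need countably many normal forms to serve all trajectories.

\subsection{Examples}

The bound in Theorem~\ref{thm_weakly_strict} is attained for all $1\le m<d$. Consider on $\R^d$ the function
\[
f(x)=|x|^2\,(x_1^2+\dots+x_{d-m}^2-x_{d-m+1}^2-\dots-x_d^2).
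\]
Its only critical point is the origin, where the Hessian vanishes. The critical points of $p$ with $p\geq0$ form the unit sphere of $\R^{d-m}\times\{0\}$, and they have index $m$. So $\hat\mu(0)=m$, the saddle is not tamed when $d\geq3$, and its stable set contains $\R^{d-m}\times\{0\}$.

Theorem~\ref{thm_dimension} also applies to saddles that are not weakly strict. For $f=x^2-y^4$ one has $\hat\mu(0)=0$. The curvature of a level curve has the sign of $32y^6-48x^2y^2$, which is non-positive where $f>0$. Hence $\iota(0)=1$.

Finally, let $f=\frac12(x_1\cdots x_d-1)^2$, $d\geq2$, be the loss of a linear neural network with scalar layers. Its saddle points are the points with at least two vanishing coordinates, and $f=\frac12$ there. For $d\ge4$ the origin is not weakly strict, because $p$ vanishes at $(1,0,\dots,0)$ together with its first and second derivatives. (So \cite[Corollary~1.9]{AHW}, which we do not use, needs a further hypothesis.) On $\{f>\frac12\}$, however, $f$ is an increasing function of $\sum_i\log|x_i|$, so all principal curvatures are negative. Thus $\iota=d-1$ at every saddle point. By Theorem~\ref{thm_dimension}, the saddles with at least $j\geq2$ vanishing coordinates attract a set of dimension at most $d-j+1$.

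\section{Proof of Theorem~\ref{thm_structure}}\label{sec_structure}

Cover $M$ by countably many open coordinate balls, each relatively compact in the domain of an analytic chart, and fix one of them, $O\subset\R^d$. The set $C\cap O$ and the restrictions of $f$ and $g$ to $O$ are globally subanalytic. We shall attach to each non-constant trajectory converging to a point of $C\cap O$ an immersed submanifold of $W^s_+(C)$ containing its tail, in such a way that only countably many submanifolds occur.

\subsection{The field of a trajectory}\label{ssec_field}

The globally subanalytic sets form an o-minimal structure with analytic cell decomposition; see~\cite{vdD,vdDM}. Besides this we use two theorems. The first is the preparation theorem of Parusi\'nski~\cite{Par} and Lion--Rolin~\cite{LR}.

\begin{theorem}\label{thm_preparation}
Let $G(a,y)$ be a globally subanalytic function on $\R^n\times\R$. There is a finite partition of $\R^n\times\R$ into globally subanalytic cells such that, on each cell that is not a graph over its projection to $\R^n$,
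\begin{equation}\label{eq_prep}
G=A_0|y-\theta|^{r_0}\,U(b_1,\dots,b_l),\qquad b_i=A_i|y-\theta|^{r_i}.
\end{equation}
Here $r_i\in\Q$, the $A_i$ and $\theta$ are globally subanalytic functions of $a$, $y\neq\theta$ on the cell, $b=(b_1,\dots,b_l)$ maps the cell into a compact set, and $U$ is analytic and nowhere zero on a neighborhood of this compact set.
\end{theorem}

The second is \cite[Theorem~1.2]{Ding}; see also \cite[Theorem~1.3]{DJK}.

\begin{theorem}\label{thm_nonosc}
Let $x(t)$ be a trajectory of $-\nabla f$ converging to a point of $O$, and let $S\subset\R^d$ be globally subanalytic. Then either $x(t)\in S$ for all large $t$, or $x(t)\notin S$ for all large $t$.
\end{theorem}

We fix a \emph{countable} family of globally subanalytic sets with the following properties. It contains $C\cap O$, the order relation, and the graphs of addition, multiplication, $f|_O$ and $g|_O$. It is closed under first-order definitions without parameters. For each function in it, it contains all the data of an analytic cell decomposition and of a preparation~\eqref{eq_prep}, with $U$ restricted to a compact neighborhood. Such a family is obtained by countably many closure steps. From now on \textbf{definable} means belonging to this family. Arbitrary real parameters are not allowed, and the family does not depend on any trajectory.

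Let $x(t)$ be a non-constant trajectory converging to a point of $C\cap O$. Let $\cK$ be the set of germs at $t=+\infty$ of the functions $G(x(t))$ with $G$ definable. By Theorem~\ref{thm_nonosc} and definable choice, a first-order statement about elements of $\cK$ holds in $\cK$ if and only if it holds for their values at all large $t$. In particular $\cK$ is a real closed field, and each of its elements has a limit in $[-\infty,+\infty]$. We write $G\preceq H$ for $G=O(H)$, $G\prec H$ for $G=o(H)$, and $G\asymp H$ for $G\preceq H\preceq G$. For matrices these relations are meant entrywise.

Call a subfield $K\subset\cK$ \textbf{closed} if it is closed under definable functions. First-order statements then transfer between $K$ and $\cK$. We write $K\langle y\rangle$ for the closed subfield generated by $K$ and $y$. This closure operation has the exchange property~\cite{PS}, so each closed subfield has a finite \textbf{basis} $u$, whose length is the dimension of $K$. The curve $u(t)$ eventually avoids each nowhere dense definable set. Hence every element of $K$ has the form $G(u)$, with $G$ definable and analytic on an open definable set containing the tail of $u(t)$, and any two such representatives agree on a set of this kind. So the partial derivatives $\partial G/\partial u_i\in K$ are well defined.

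A \textbf{vector field} on $K$ is a derivation $\sum a_i\,\partial/\partial u_i$ with $a_i\in K$, and $\Omega_K=\bigoplus K\,du_i$ is the space of one-forms. By the chain rule these notions do not depend on the basis. Choosing a basis of $\cK$ among the $x_i$, we see that $d/dt$ is a vector field on $\cK$. Consequently each element of $\cK$ is eventually monotone, and bounded elements have integrable derivative.

If $K'$ is closed and $y\in\cK\setminus K'$, then every element of $K'\langle y\rangle$ has the form~\eqref{eq_prep} with $A_i,\theta\in K'$ and $b_i\preceq1$, where $U$ is definable, analytic and non-zero at $\lim b$. If some $y-\theta_0$ is not $\asymp$ to an element of $K'$, then each $y-\theta$ is $\asymp$ to $y-\theta_0$ or to $\theta_0-\theta$. This gives the following case of the Wilkie inequality~\cite{vdD2}:
\begin{equation}\label{eq_wilkie}
\dim_\Q\big(K'\langle y\rangle^\times/\!\asymp\big)\le\dim_\Q\big((K')^\times/\!\asymp\big)+1.
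\end{equation}
So the germs $\log|G|$, $G\in\cK^\times$, form a finite-dimensional $\Q$-vector space modulo bounded germs. For $G,H\not\asymp1$ the quotient $\log|G|/\log|H|$ has a limit in $[-\infty,+\infty]$, by l'H\^opital's rule. Hence these logarithms have only finitely many orders of growth.

Call $K$ \textbf{archimedean} if $G\asymp1$ for all $G\in K^\times$. In that case
\begin{equation}\label{eq_generic}
\text{the limit of a basis of $K$ lies in no nowhere dense definable set,}
\end{equation}
because the distance from $u(t)$ to such a set, if the set is non-empty, is a non-zero element of $K$. The field $\cK$ is not archimedean, since $0\ne|\nabla f(x)|\prec1$. Choose $\tau\in\cK$ with $0<\tau\prec1$ and $\log\tau$ of the slowest order of growth, and set
\[
\nu=-\dot\tau/\tau>0,\qquad G'=\dot G/\nu .
\]
The prime is differentiation with respect to the new time $s=-\log\tau$. As $\nu$ is not integrable, all integrable elements of $\cK$ are $\prec\nu$. Together with l'H\^opital's rule this gives, for $G\in\cK^\times$,
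\begin{equation}\label{eq_slow_time}
G\preceq1\ \Rightarrow\ G'\prec1,\qquad\qquad G\not\asymp1\ \Rightarrow\ G'/G\succeq1 .
\end{equation}

\subsection{Symmetry of the linearized flow}

Let $K$ be a real closed field with a derivation $\partial$ such that $G\preceq1$ implies $\partial G\prec1$. Here $G\preceq1$ means that $|G|$ is below some integer, and $G\prec1$ that $|G|$ is below every positive rational. A \textbf{module} is a finite-dimensional $K$-vector space with an additive map $\cL$ satisfying $\cL(a\omega)=(\partial a)\omega+a\cL\omega$. If $\cL e=Ae$ for a basis $e$, written as a column, then the matrix of $\cL$ in the basis $Be$ is
\begin{equation}\label{eq_gauge}
(\partial B+BA)B^{-1}.
\end{equation}
We call the module \textbf{symmetric} if $A-A^T\prec1$ in some basis.

\begin{lemma}\label{lemma_symmetric}
A symmetric module has a scalar product such that $A-A^T\prec1$ in every orthonormal basis. In some basis all off-diagonal entries of $A$ are $\prec1$. Submodules and quotients of symmetric modules are symmetric.
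\end{lemma}

\begin{proof}
Declare a basis with $A-A^T\prec1$ to be orthonormal. An orthogonal matrix $B$ is bounded, so $\partial B\prec1$, and~\eqref{eq_gauge} gives the first claim. For the second, diagonalize $A+A^T$ by an orthogonal matrix. For the third, extend an orthonormal basis of the submodule to one of the whole module. The two diagonal blocks of $A$ are then the matrices of the submodule and of the quotient.
\end{proof}

\begin{definition}
A pair $(K,\partial)$, consisting of a closed subfield of $\cK$ and a vector field on it, is \textbf{admissible} if:
\begin{itemize}
\item[(A1)] $\partial G/G-G'/G\prec1$ for all $G\in K^\times$.
\item[(A2)] $\Omega_K$, equipped with the Lie derivative $\cL$ along $\partial$, is symmetric.
\end{itemize}
\end{definition}

Recall that $\cL\,dG=d(\partial G)$. By (A1), the implications~\eqref{eq_slow_time} hold for $\partial$ as well. If $K$ is archimedean, then (A1) forces $\partial=0$, and (A2) is automatic.

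\begin{lemma}\label{lemma_start}
The field $\cK$ with the vector field $G\mapsto G'$ is admissible.
\end{lemma}

\begin{proof}
Only (A2) needs proof. Let $V=-\nabla f$. On covector fields along $x(t)$ with coefficients in $\cK$, the Lie derivative along $V$ is $\cL_V\omega=\frac{D}{dt}\omega-\omega\circ\nabla^2f$. A $g$-orthonormal coframe with coefficients in $\cK$ is bounded, so its covariant derivative is integrable and thus $\prec\nu$. Since the Hessian is symmetric, these covector fields form a symmetric module under $\nu^{-1}\cL_V$.

The same is then true of the quotient $\Omega_\cK$, and of its submodule $\Omega^\perp=\{\omega:\omega(V)=0\}$. On $\Omega^\perp$ we have $\nu^{-1}\cL_V=\cL_{V/\nu}=\cL$ by Cartan's formula. Finally $\Omega_\cK=\Omega^\perp\oplus\cK\,d\tau/\tau$, and $\cL(d\tau/\tau)=d(-1)=0$.
\end{proof}

\subsection{The fastest scale}\label{ssec_fast}

In this subsection $(K,\partial)$ is admissible and not archimedean. Choose $q_1\in K$ with $0<q_1\prec1$ and $\log q_1$ of the fastest order of growth occurring in $K$. Put
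\[
\|G\|=\exp\Big(-\lim\frac{\log|G|}{\log q_1}\Big),\qquad \|0\|=0 .
\]
This is an ultrametric absolute value on $K$, and $G\preceq H$ implies $\|G\|\le\|H\|$. Its balls are convex, and it induces the order topology. We call $G$ \textbf{fast} if $\|G\|<1$. Fast elements are $\prec1$. By (A1), \eqref{eq_slow_time} and l'H\^opital's rule,
\begin{equation}\label{eq_rates}
\lim\frac{\partial G/G}{\partial q_1/q_1}=-\log\|G\|\qquad(G\in K^\times).
\end{equation}
For every rational $\epsilon>0$ we have $\partial(q_1^\epsilon)\prec1$. Therefore $\|\partial q_1/q_1\|\le1$, and
\[
\|\partial G\|\le\|G\|\qquad(G\in K).
\]

Let $K_0\subset K$ be a maximal closed subfield whose non-zero elements have absolute value~$1$. As in~\cite{vdDL}, each $G$ with $\|G\|\le1$ differs by a fast element from a unique $\overline G\in K_0$. Indeed, otherwise $\|G-\theta\|=1$ for all $\theta\in K_0$, and by~\eqref{eq_prep} the field $K_0\langle G\rangle$ would contradict maximality. Let $y$ be a basis of $K_0$, and put
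\[
\partial_0=\sum_j\overline{\partial y_j}\;\frac{\partial}{\partial y_j}.
\]
Then $\partial_0G=\overline{\partial G}$ for $G\in K_0$, so $(K_0,\partial_0)$ satisfies (A1).

Extend $q_1$ to positive elements $q=(q_1,\dots,q_e)$ such that the numbers $\log\|q_i\|$ form a $\Q$-basis of $\log\|K^\times\|$. Set $\beta_i=\overline{\partial q_i/q_i}$, and note that $\beta_1\asymp\partial q_1/q_1\succeq1$. A \textbf{term} is an element $aq^\alpha$ with $a\in K_0^\times$ and $\alpha\in\Q^e$. A bounded term is either fast or in $K_0$. Terms with different exponents have different absolute values, and each $G\in K^\times$ has a unique \textbf{leading term} $T$, defined by $\|G-T\|<\|G\|$. Let $E$ be the ring of finite sums of terms.

By~\eqref{eq_wilkie}, $u=(y,q)$ is a basis of $K_1=K_0\langle q\rangle$. Complete it by $z=(z_1,\dots,z_n)$ to a basis of $K$, where $n=0$ is allowed. We call $G\in K^\times$ \textbf{prepared} if
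\begin{equation}\label{eq_prepared}
G=T\cdot U(h_1,\dots,h_l),
\end{equation}
where $T$ is a term, each $h_i$ is a bounded element of $K_0$ or a fast element of $E+Ez_1+\dots+Ez_n$, and $U$ is definable, analytic and non-zero at $\lim h$. Prepared elements are closed under products and under $G\mapsto|G|^r$, $r\in\Q$. If $b_1,\dots,b_l$ are bounded and each is prepared or zero, then $U(b)$ is prepared for every definable $U$ that is analytic and non-zero at $\lim b$. So~\eqref{eq_prep} yields the following rule.
\begin{itemize}
\item[(P)] Let $K'\subset K$ be closed and $v\in K\setminus K'$. If the non-zero elements of $K'$ and all $v-\theta$, $\theta\in K'$, are prepared, then so are the non-zero elements of $K'\langle v\rangle$.
\end{itemize}
The rule also holds if we only allow bounded terms as the $h_i$.

Let $D_\ell$ run through the vector fields $\partial/\partial y_j$ and $q_i\,\partial/\partial q_i$ on $K_1$. They commute and preserve $E$.

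\begin{lemma}\label{lemma_K1}
Every $G\in K_1^\times$ has the form~\eqref{eq_prepared} with bounded terms $h_i$. The ring $E$ is dense in $K_1$, and $\|D_\ell G\|\le\|G\|$ on $K_1$.
\end{lemma}

\begin{proof}
Apply (P) to $q_1,\dots,q_e$ in turn. If $\theta\in K_0\langle q_1,\dots,q_{i-1}\rangle$, then $\|\theta\|\ne\|q_i\|$ by~\eqref{eq_wilkie}. So one of the factorizations $q_i(1-\theta/q_i)$ and $-\theta(1-q_i/\theta)$ shows that $q_i-\theta$ is prepared. For density, expand $U$ in its fast arguments. The Taylor coefficients lie in $K_0$, and the absolute values of the remainders tend to zero. The bound on $D_\ell$ holds for terms, and follows in general by differentiating~\eqref{eq_prepared}.
\end{proof}

The next lemma is the central point. It says that the exponents in the expansion of an element of $K$ cannot accumulate. For generalized power series solutions of differential equations, results of this kind are due to Grigoriev and Singer~\cite{GS} and, in the subanalytic setting, to Matusinski and Rolin~\cite{MR}. We need coefficients in the differential field $K_0$, and we give a direct proof.

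\begin{lemma}\label{lemma_density}
The ring $E$ is dense in $K$, and every $G\in K^\times$ is prepared.
\end{lemma}

\begin{proof}
Distances in this proof refer to $\|\cdot\|$. Fix $\varrho>0$. For $K_0$-subspaces $A\subset B$ of $K$ consider the $K_0$-vector space
\[
\gr(B/A)=\{G\in B:\DIST(G,A)\le\varrho\}\big/\{G\in B:\DIST(G,A)<\varrho\}.
\]

\noindent\textbf{Step 1.} $\dim\gr(K/K_1)\le n$.

\smallskip

For $A\subset A'\subset B$, the sequence $\gr(A'/A)\to\gr(B/A)\to\gr(B/A')$ is exact in the middle. So it suffices to prove $\dim\gr(K''/K')\le1$ for $K'=K_1\langle z_1,\dots,z_{j-1}\rangle$ and $K''=K'\langle z_j\rangle$. Let $G,H\in K''$ both be at distance $\varrho$ from $K'$. By exchange, $H=h(G)$ for a function $h$ of one variable that is definable with parameters in $K'$.

Prepare the derivative $h_v$ of $h(v)$. This gives an interval $(\theta_1,\theta_2)\ni G$, with ends in $K'\cup\{\pm\infty\}$, on which $h$ is $C^2$ and
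\[
h_v(v)\asymp A_0|v-\theta|^{r_0},\qquad h_{vv}(v)\preceq A_0|v-\theta|^{r_0-1},
\]
where $A_0,\theta\in K'$. We have $A_0\neq0$ because $H\notin K'$. Let $R$ be the least distance from $G$ to $\theta$ and to the finite $\theta_i$. Since leading terms exist and lie in $K'$, the distance from $G$ to $K'$ is not attained. Hence $R>\varrho$. The ball $\|v-G\|<R$ lies in the interval. On this ball $\|h_v\|$ is a constant $c>0$, and $\|h_{vv}\|\le c/R$.

Choose $\phi\in K'$ with $\|G-\phi\|^2<R\varrho$. Taylor's formula, transferred to $K$, gives
\[
\|H-h(\phi)-h_v(\phi)(G-\phi)\|\le (c/R)\|G-\phi\|^2<c\varrho .
\]
As $h(\phi),h_v(\phi)\in K'$, we get $\DIST(H,K')=c\varrho$, so $c=1$. With $a=\overline{h_v(\phi)}\in K_0$ it follows that $\DIST(H-aG,K')<\varrho$, as required.

\medskip

\noindent\textbf{Step 2.} No $G\in K$ is at distance $\varrho$ from $E$.

\smallskip

Extend $\partial_0$ to a derivation of $E$ by $\partial_0(aq^\alpha)=(\partial_0a+a\,\alpha\cdot\beta)q^\alpha$. Let $\varkappa\in(0,1)$ be an upper bound for the numbers $\|\partial y_j-\partial_0y_j\|$ and $\|\partial q_i/q_i-\beta_i\|$. By the chain rule for $j=1$, and then by induction,
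\begin{equation}\label{eq_graded}
\|\partial^j\psi-\partial_0^j\psi\|\le\varkappa\|\psi\|\qquad(\psi\in E,\ j\ge0).
\end{equation}
Suppose $\DIST(G,E)=\varrho$. After subtracting an element of $E$ we may assume $\varkappa\|G\|<\varrho$. Then
\[
\|\partial^jG-\partial_0^j\psi\|\le\|G-\psi\|\qquad\text{for all $\psi\in E$ with $\|\psi\|\le\|G\|$.}
\]
In particular $\DIST(\partial^jG,E)\le\varrho$ for all $j$. By Step~1 and Lemma~\ref{lemma_K1}, there are $a_0,\dots,a_n\in K_0$, not all zero, and $b\in E$ with $\|\sum_ja_j\partial^jG-b\|<\varrho$. The operator $\Lambda=\sum_ja_j\partial_0^j$ preserves each space $K_0q^\alpha$, and
\begin{equation}\label{eq_Lambda}
\|\Lambda\psi-b\|\le\|G-\psi\|\qquad\text{for all $\psi\in E$ with $\|\psi\|\le\|G\|$.}
\end{equation}
Put $\psi_0=0$ and $\psi_{i+1}=\psi_i+T_i$, where $T_i$ is the leading term of $G-\psi_i$. The numbers $\|T_i\|$ decrease strictly. By~\eqref{eq_Lambda}, $\|\Lambda\psi_{i+1}-b\|<\|T_i\|$, so $\Lambda\psi_{i+1}-b$ has no term with the exponent of $T_i$. Since $b$ is a finite sum, $\Lambda T_i=0$ for all large $i$.

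Now let $c\neq0$ be a constant of $\partial_0$ in the fraction field of $E$. By~\eqref{eq_graded}, $\partial c/c$ is fast, so $\|c\|=1$ by~\eqref{eq_rates}. Hence the $T_i$ are linearly independent over the constants. But the kernel of a non-zero linear differential operator of order at most $n$ has dimension at most $n$ over the constants. This contradiction completes Step~2. As $\varrho>0$ was arbitrary, $E$ is dense in $K$.

\medskip

\noindent\textbf{Step 3.} Every $G\in K^\times$ is prepared.

\smallskip

Apply (P) to $z_1,\dots,z_n$ in turn. Given $\theta\in K_1\langle z_1,\dots,z_{j-1}\rangle$, choose $\phi\in E$ with $\|z_j-\phi\|<\|z_j-\theta\|$. By induction $\phi-\theta=TU(h)$ is prepared. Then $z_j-\theta=T\big(U(h)+(z_j-\phi)/T\big)$, and $(z_j-\phi)/T$ is a fast element of $E+Ez_j$.
\end{proof}

Let $\hat K$ be the completion of $K$ with respect to $\|\cdot\|$. It is again real closed, and $K_1$ is dense in it. The map $G\mapsto\overline G$ and the derivations $\partial$ and $D_\ell$ extend by continuity, and $G\preceq1$ still implies $\partial G\prec1$. Let $\vartheta_\ell$ run through the forms $dy_j$ and $dq_i/q_i$, dual to the $D_\ell$, and put
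\[
X_\ell=\vartheta_\ell(\partial)\in K,\qquad Z=\partial z\in K^n .
\]
Then $\|X_\ell\|\le1$. The identity $\partial=\sum_\ell X_\ell D_\ell$ holds on $K_1$, hence on $\hat K$. Write $G_z$ for the row of partial derivatives with respect to $z$ in the basis $(u,z)$, and define the $n\times n$ matrix
\[
J=Z_z-\sum_\ell(D_\ell z)(X_\ell)_z
\]
over $\hat K$.

\begin{lemma}\label{lemma_linear}
The pair $(K_0,\partial_0)$ is admissible. Moreover, $z$ can be chosen so that
\[
J=\diag(\kappa_1,\dots,\kappa_n)+A+(\text{a matrix with fast entries}),
\]
where $\kappa_i\in E$ and $A\prec1$ is a matrix over $K_0$.
\end{lemma}

\begin{proof}
We work in the symmetric module $\Omega_K\otimes\hat K$. Put $\hat dG=\sum_\ell(D_\ell G)\vartheta_\ell$ and $\omega=dz-\hat dz$. Let $G=G(u,z)\in K$. Apply the chain rule to $G(u,\phi)$ with $\phi\in K_1^n$, and let $\phi\to z$. This gives
\begin{equation}\label{eq_d_hat}
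dG=\hat dG+G_z\,\omega .
\end{equation}
Since $Z=\sum_\ell X_\ell D_\ell z$ and the $D_\ell$ commute,
\[
\hat dZ=\sum_\ell\big((D_\ell z)\,\hat dX_\ell+(\partial D_\ell z)\,\vartheta_\ell\big),\qquad
\cL\,\hat dz=\sum_\ell\big((D_\ell z)\,dX_\ell+(\partial D_\ell z)\,\vartheta_\ell\big).
\]
With $\cL\,dz=dZ$ and~\eqref{eq_d_hat} we obtain $\cL\omega=J\omega$. So the components of $\omega$ span a submodule.

By Lemma~\ref{lemma_symmetric} there is $B\in GL_n(\hat K)$ such that the off-diagonal entries of $(\partial B+BJ)B^{-1}$ are $\prec1$. This is an open condition, so we may take $B\in GL_n(K_1)$. Replacing $z$ by $Bz$ replaces $\omega$ by $B\omega$, so we may assume $J_{ij}\prec1$ for $i\ne j$. Set $A_{ij}=\overline{J_{ij}}$ for $i\ne j$ and $A_{ii}=0$, and choose $\kappa_i\in E$ with $J_{ii}-\kappa_i$ fast. This proves the second claim.

It remains to check (A2) for $K_0$, which we may assume is not archimedean. The quotient by the span of $\omega$ is symmetric. In its basis $(\vartheta_\ell)$ the matrix of $\cL$ is $H=(D_{\ell'}X_\ell)_{\ell,\ell'}$, whose entries have absolute value at most $1$. The matrix $\overline H$ defines a module over $(K_0,\partial_0)$. Since $\partial y_j-\partial_0y_j$ is fast, the $dy_j$ span a submodule of it that is isomorphic to $\Omega_{K_0}$. So it suffices to show that this reduced module is symmetric.

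By~\eqref{eq_gauge}, its isomorphism class is unaffected by a change of basis $B$ such that the entries of $B$ and $B^{-1}$ have absolute value at most $1$. Take the scalar product of Lemma~\ref{lemma_symmetric} and diagonalize the Gram matrix of $(\vartheta_\ell)$ by an orthogonal matrix. The basis becomes $(a_ie_i)$ with $(e_i)$ orthonormal. After rescaling we may assume that $a_i=a_j$ whenever $\|a_i\|=\|a_j\|$. If $S$ is the matrix of $\cL$ in the basis $(e_i)$, then $S-S^T\prec1$ and
\[
H_{ij}=a_iS_{ij}/a_j\qquad(i\ne j).
\]
If $a_i=a_j$, then $H_{ij}-H_{ji}\prec1$. If $\|a_i\|<\|a_j\|$, then $\|H_{ji}\|\le1$ gives $\|S_{ji}\|<1$, hence $\|S_{ij}\|\le1$, hence $\overline{H_{ij}}=0$. Thus $\overline H$ is block triangular, and its diagonal blocks are symmetric up to entries $\prec1$.

Number the blocks by increasing $\|a_i\|$, and multiply the basis vectors of the $j$-th block by $\epsilon^j$, where $\epsilon\in K_0^\times$ satisfies $\epsilon\prec1$ and $\epsilon\overline H\prec1$. The off-diagonal blocks become $\prec1$, and the diagonal blocks change only by scalar matrices. So the reduced module is symmetric.
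\end{proof}

\subsection{The iterated blow-up}

A \textbf{chart} of a closed subfield $K$ is a basis $\zeta=(\zeta_i)_{i\in I}$ together with a partition $I=I_0\sqcup I_+\sqcup I_1$ such that:
\begin{itemize}
\item the $\zeta_i$ with $i\in I_0$ generate an archimedean closed subfield;
\item $\zeta_i\prec1$ for $i\notin I_0$, and $\zeta_i>0$ for $i\in I_+$.
\end{itemize}
Let $\zeta^\infty=\lim\zeta$. Let $\cA$ be the ring of elements $H(\zeta)$, where $H$ is definable and analytic on a neighborhood of $\zeta^\infty$. Its units are those of its elements that are $\asymp1$. Put
\[
\pi=\prod_{j\in I_+}\zeta_j,\qquad \cM=\cA[1/\pi],\qquad \cS=\sum_{j\in I_+}\zeta_j^2\cA .
\]
A \textbf{normal crossing} is the product of a unit of $\cA$ and a monomial, with non-negative integer exponents, in the $\zeta_j$ with $j\in I_+$.

\begin{proposition}\label{prop_normal_form}
Let $(K,\partial)$ be admissible. Let $F\subset K^\times$ be a finite set of bounded elements, let $\cX$ be a finite set of vector fields on $K$, and let $\beta_*\in K^\times$ satisfy $\partial G/G\preceq\beta_*$ for all $G\in K^\times$. Then $K$ has a chart with the following properties.
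\begin{itemize}
\item[(a)] Every element of $F$ is a normal crossing.
\item[(b)] $\partial\zeta_i=\lambda_i\zeta_i+R_i$ with $R_i\in\cS$. For $i\in I_0$ we have $\lambda_i=0$, and for $i\notin I_0$ the element $1/\lambda_i$ is a normal crossing. For $i\in I_+$ we have $R_i=0$.
\item[(c)] $\delta\zeta_i\in\cM$ for $\delta\in\cX$ and $i\in I$, and $\lambda_j/\beta_*\in\cA$ for $j\in I_+$.
\end{itemize}
\end{proposition}

Property (c) only serves the induction.

\begin{proof}
If $K$ is archimedean, take any basis and $I=I_0$. Then $\cA=K$ by~\eqref{eq_generic}, and $\partial=0$. Otherwise we argue by induction on the dimension of $K$. We use the notation of subsection~\ref{ssec_fast}, with $z$ as in Lemma~\ref{lemma_linear}.

\medskip

\noindent\textbf{Step 1.} Rescaling $z$.

\smallskip

For each $N\in\N$ put $\rho=q_1^N$, choose $\phi\in E^n$ with $\|z-\phi\|\le\|\rho\|^2$, and set
\[
\eta=(z-\phi)/\rho .
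\]
Let $\cB$ be the ring of elements $U(T_1,\dots,T_l,\eta)$, where the $T_i$ are bounded terms and $U$ is definable and analytic at the limit of its argument. Let $\cJ\subset\cB$ be the ideal generated by the fast terms.

A fixed fast element $h_0+\sum h_jz_j$ with $h_j\in E$ equals $(h_0+\sum h_j\phi_j)+\sum h_j\rho\,\eta_j$. For large $N$ the coefficients in this expression are fast elements of $E$. So Lemmas~\ref{lemma_K1} and~\ref{lemma_density} give:
\begin{itemize}
\item[($*$)] Each fixed $G\in K^\times$ is a term times a unit of $\cB$ once $N$ is large. For $G\in K_1^\times$ this holds for every $N$. In both cases $G\in\cJ$ if $G$ is fast.
\end{itemize}
We claim that for large $N$
\begin{equation}\label{eq_eta}
\partial\eta_i-\lambda_i\eta_i-\sum_jA_{ij}\eta_j\in\cJ,\qquad\text{where }\lambda_i=\kappa_i-N\beta_1 .
\end{equation}

Let $G\neq0$ be one of the $X_\ell$ or a component of $Z$, written as $G(u,z)=TU(h(z))$ according to~\eqref{eq_prepared}. Here $h(z)=h(\phi)+\rho H\eta$ for a fixed matrix $H$ over $E$. Fix $N_0$ such that $q_1^{N_0}H$ is fast. The function
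\[
(a,b,\epsilon)\mapsto\epsilon^{-2}\big(U(a+\epsilon b)-U(a)-\epsilon\,DU(a)b\big)
\]
is definable and analytic near $(\lim h,0,0)$. Evaluating it at $a=h(\phi)$, $b=q_1^{N_0}H\eta$ and $\epsilon=q_1^{N-N_0}$, we find for large $N$ that
\[
G-G(u,\phi)-\rho\,G_z(u,\phi)\eta\ \in\ q_1^{2N-2N_0}\,T\,\cB .
\]
Insert this into $\partial(z-\phi)=Z-\sum_\ell X_\ell D_\ell\phi$. The vectors $D_\ell\phi\in E^n$ have absolute value bounded independently of $N$. So for large $N$
\[
\rho^{-1}\partial(z-\phi)\equiv\rho^{-1}W+J_\phi\,\eta\pmod{\cJ},
\]
where
\[
W=Z(u,\phi)-\sum_\ell X_\ell(u,\phi)D_\ell\phi,\qquad
J_\phi=Z_z(u,\phi)-\sum_\ell(D_\ell\phi)(X_\ell)_z(u,\phi)
\]
have entries in $K_1$. From $Z=\sum_\ell X_\ell D_\ell z$ we get $\|W\|=O(\|z-\phi\|)=O(\|\rho\|^2)$ as $N\to\infty$. Also $J_\phi\to J$. Thus for large $N$ the entries of $\rho^{-1}W$ and of $J_\phi-\diag(\kappa_i)-A$ are fast elements of $K_1$, and they lie in $\cJ$ by ($*$). So does $\partial\rho/\rho-N\beta_1=N(\partial q_1/q_1-\beta_1)$. This proves~\eqref{eq_eta}.

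Since $\beta_1\succeq1$, for each $i$ at most one $N$ gives $\lambda_i\prec1$. We now fix $N$ so large that all $\lambda_i\succeq1$ and the following statements hold.
\begin{itemize}
\item[(i)] The elements of $F$, the element $\beta_1/\beta_*$ and the $1/\lambda_i\in K_1$ are bounded terms times units of $\cB$.
\item[(ii)] The elements $\partial y_j-\partial_0y_j$, $\partial q_i/q_i-\beta_i$ and those in~\eqref{eq_eta} lie in $\cJ$.
\item[(iii)] For $\delta\in\cX$, the elements $\vartheta_\ell(\delta)$, $\delta z_j$ and $\delta\eta_j$ lie in the ring $E\cB$ generated by $E$ and $\cB$.
\end{itemize}
For $\delta\eta_j$ this follows from the other two cases, since $\delta\phi=\sum_\ell\vartheta_\ell(\delta)D_\ell\phi$. Fix an expression for each of these finitely many elements, and let $\cT$ be the finite set of terms that occur in the expressions.

\medskip

\noindent\textbf{Step 2.} Choice of the chart.

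\smallskip

Finitely many rational vectors in the open half-space $\{\alpha:\sum\alpha_i\log\|q_i\|<0\}$ lie in the interior of a simplicial cone spanned by rational vectors of that half-space. After dividing these by a suitable integer, we get a basis $\alpha^1,\dots,\alpha^e$ of $\Q^e$ such that the $q^{\alpha^i}$ are fast and every non-zero exponent of a term in $\cT$ equals $\pm\sum n_i\alpha^i$ with integers $n_i\ge2$. The sign is $+$ for the fast terms. Put $\tilde\beta_i=\alpha^i\cdot\beta\in K_0$. By~\eqref{eq_rates}, $\tilde\beta_i\asymp\beta_1$.

By Lemma~\ref{lemma_linear} the induction hypothesis applies to $(K_0,\partial_0)$. We use it with the vector fields $\partial/\partial y_j$, with $\beta_1$ in the role of $\beta_*$, and with the finite set consisting of:
\begin{itemize}
\item for each $aq^\alpha\in\cT$, the element $a$ if it is bounded, and $1/a$ otherwise;
\item the elements $1/\tilde\beta_i$ and $\tilde\beta_i/\beta_1$;
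\item the non-zero elements $|A_{ij}|^{1/2}$.
\end{itemize}
We obtain a chart $\zeta^0$ of $K_0$, with associated $\pi_0$ and $\lambda_i^0$. For a large integer $L$ set
\[
\xi_i=q^{\alpha^i}\pi_0^{-L},\qquad \zeta=(\zeta^0,\xi,\eta).
\]
The indices of $\xi$ are added to $I_+$, and those of $\eta$ to $I_1$. Since $\xi$ and $\eta$ are fast, $\zeta$ is a chart of $K$.

\medskip

\noindent\textbf{Step 3.} Verification.

\smallskip

A fast term of $\cT$ equals $a\,\pi_0^{L\sum n_i}\prod\xi_i^{n_i}$ with all $n_i\geq2$. For large $L$ the element $a\pi_0^L$ is a normal crossing. So the term is a normal crossing divisible by $\xi_1^2\pi_0^L$. The other bounded terms of $\cT$ are normal crossings by Step~2, and all terms of $\cT$ lie in $\cM$. Hence the elements in (i) are normal crossings, those in (ii) lie in $\xi_1^2\pi_0^L\cA$, and those in (iii) lie in $\cM$. In particular (a) holds.

Each non-zero $A_{ij}$ is, up to sign, the square of a normal crossing that tends to zero. So it lies in $\cS$, and~\eqref{eq_eta} gives (b) for $\eta$.

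Next, by (c) for $\zeta^0$, for large $L$ we have
\[
\partial\zeta^0_i-\partial_0\zeta^0_i=\sum_j\frac{\partial\zeta^0_i}{\partial y_j}\,(\partial y_j-\partial_0y_j)\ \in\ \xi_1^2\,\pi_0\,\cA .
\]
If $i\notin I_+$, we add this to $R_i$. If $i\in I_+$, we divide it by $\zeta_i^0$ and add it to $\lambda_i^0$. Since $1/\lambda^0_i\in\cA$, the resulting $\lambda_i$ is $\lambda_i^0$ times a unit. This gives (b) for $\zeta^0$.

Finally,
\[
\partial\xi_i/\xi_i\equiv\tilde\beta_i-L\sum_j\lambda_j\pmod{\xi_1^2\cA},
\]
where $j$ runs through the factors of $\pi_0$. The quotients $\lambda_j/\tilde\beta_i$ lie in $\cA$ by (c) for $\zeta^0$. They tend to zero by~\eqref{eq_rates}, because $\|\zeta_j^0\|=1$. So $\partial\xi_i/\xi_i$ is $\tilde\beta_i$ times a unit, which gives (b) for $\xi$.

We have also shown that $\lambda_j/\beta_1\in\cA$ for every $j\in I_+$, and $\beta_1/\beta_*\in\cA$ by~(i). For $\delta\in\cX$, the chain rule and (iii) show that $\delta\zeta^0_i$, $\delta\xi_i/\xi_i$ and $\delta\eta_i$ lie in $\cM$. This proves (c).
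\end{proof}

\subsection{Completing the proof}\label{ssec_complete}

By Lemma~\ref{lemma_start} we can apply Proposition~\ref{prop_normal_form} to $\cK$, with $\cX=\emptyset$ and $\beta_*=q_1'/q_1$. Let $F$ be any finite set of non-zero bounded elements that contains the non-zero coordinates $x_i$ and one of $\nu^{\pm1}$. We obtain a chart $\zeta$ with $I_+\neq\emptyset$, and definable functions such that
\begin{equation}\label{eq_chart_system}
x=\Psi(\zeta),\qquad \nu=\nu(\zeta),\qquad \zeta_i'=Y_i(\zeta):=\lambda_i(\zeta)\zeta_i+R_i(\zeta).
\end{equation}
For $i\notin I_0$ write $\lambda_i=U_i/\chi_i$, with $U_i$ a unit and $\chi_i$ a monomial. Put $c=(\zeta_i)_{i\in I_0}$, so that $\zeta^\infty=(c^\infty,0)$.

Choose a small open box $B\ni\zeta^\infty$ with rational vertices, such that all elements of $\cA$ involved are analytic near $\overline B$, the units do not vanish there, and $\Psi(\overline B)\subset O$. The definable set $\{c:\Psi(c,0)\in C\}$ contains $c^\infty$, and by~\eqref{eq_generic} its boundary does not. So after shrinking $B$ we have
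\begin{equation}\label{eq_limit_in_C}
\Psi(c,0)\in C\qquad\text{whenever }(c,0)\in B .
\end{equation}
Let $Q=\{\zeta\in B:\zeta_j>0\text{ for }j\in I_+\}$. On $Q$ the function $\nu$ is positive, and
\begin{equation}\label{eq_conjugacy}
\nu\,D\Psi\cdot Y=-\nabla f\circ\Psi .
\end{equation}
Indeed, this identity holds in $\cK$. Hence it holds on a non-empty open subset of $Q$, and on all of $Q$ by analytic continuation.

Along our trajectory, for $i\notin I_0$,
\begin{equation}\label{eq_v_small}
\zeta_i/\chi_i\asymp\lambda_i\zeta_i=\zeta_i'-R_i\prec1 .
\end{equation}
For $j\in I_+$ the germ $\zeta_j$ decreases to zero, so $U_j<0$. By~\eqref{eq_v_small}, $\chi_j$ contains only variables $\zeta_l\succ\zeta_j$. So Lemma~\ref{lemma_center_stable} in the appendix applies to $Y$. We choose its parameters $\varepsilon$ and $c^0$ rational, and obtain a $C^1$ submanifold $\Sigma\subset Q$. By~\eqref{eq_v_small}, the curve $\zeta(t)$ eventually stays in the set $\cN$ of that lemma. As $s\to+\infty$ along it, its tail lies in $\Sigma$.

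By~\eqref{eq_conjugacy}, $\Psi$ maps orbits of $Y$ to reparametrized trajectories of $-\nabla f$. Lemma~\ref{lemma_center_stable}(b) and~\eqref{eq_limit_in_C} show that $\Psi(\Sigma)\subset W^s_+(C)$, and that $\varphi^\infty\circ\Psi$ is $C^1$ on $\Sigma$. Let $\Sigma^\circ$ be the open subset of $\Sigma$ on which $D\Psi$ is injective. It contains the tail of $\zeta(t)$, because some of the $x_i$ form a basis of $\cK$. Thus $\Psi(\Sigma^\circ)$ contains the tail of $x(t)$. It is an immersed submanifold, so it is a countable union of $C^1$ submanifolds, on each of which $\varphi^\infty$ is $C^1$.

The set $\Psi(\Sigma^\circ)$ is determined by finitely many definable functions and rational numbers. So only countably many such sets arise as the trajectory and the ball $O$ vary. The set $W^s_+(C)$ is the union of $C$ and of their preimages under the maps $\varphi^n$, $n\in\N$, which are diffeomorphisms between open subsets of $M$. Finally, $C$ is a countable union of analytic submanifolds, on which $\varphi^\infty$ is the identity. Theorem~\ref{thm_structure} follows. \qed

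\section{Proof of Theorem~\ref{thm_dimension}}\label{sec_dimension}

\subsection{A single critical point}

Let $C=\{w_*\}$, and let $O$ be a small ball in normal coordinates centered at $w_*$, so that $r=|x|$. Take $\epsilon$ as in Definition~\ref{defn_index} for $j=\iota(w_*)$. Any smaller value also works, so we may assume that $\epsilon$ is rational. Fix an integer $N>2/\epsilon$.

For each non-constant trajectory $x(t)\to0$, carry out the construction of subsection~\ref{ssec_complete} with the non-zero elements $|x_i|^{1/N}$ included in $F$. It suffices to show that $\dim\Sigma\le d-\iota(w_*)$. Each component of $\Psi$ is now, up to sign, the $N$-th power of a function analytic near $\zeta^\infty$. Hence along the trajectory
\begin{equation}\label{eq_DPsi}
|D\Psi|=O(r^{1-1/N}).
\end{equation}

Start at a time after which $\zeta(t)\in\Sigma^\circ$. Let $\Delta$ be a solution of the variational equation of $Y$ along $\zeta$ that is tangent to $\Sigma$. It is bounded by Lemma~\ref{lemma_center_stable}(c). By~\eqref{eq_conjugacy}, $D\Psi\,\Delta$ differs by a multiple of $\dot x$ from a solution of the linearized gradient equation $\frac{D}{dt}W=-\nabla^2f\,W$. Since $\dot x$ solves that equation too, the component $W$ of $D\Psi\,\Delta$ normal to $\dot x$ satisfies
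\begin{equation}\label{eq_normal}
\Big(\frac{D}{dt}W+\nabla^2f\,W\Big)^\perp=0 .
\end{equation}
The map $\Delta\mapsto W$ has a kernel of dimension at most one. By~\eqref{eq_DPsi}, the normal solutions of~\eqref{eq_normal} with $|W|=O(r^{1-1/N})$ therefore form a space of dimension at least $\dim\Sigma-1$.

We bound this dimension from above by an argument of Levinson~\cite{Lev}. As $\cK$ is real closed, $\dot x^\perp$ has an orthonormal frame $e_1,\dots,e_{d-1}$ with coefficients in $\cK$ that diagonalizes the restriction of the form $\nabla^2f$. Let $h_i\in\cK$ be the eigenvalues. The covariant derivatives of the $e_i$ are integrable. For a solution $W$ as above, the functions $w_i=r^{-1+\epsilon/2}g(W,e_i)$ tend to zero and solve
\[
\dot w_i=-b_iw_i+(\Theta w)_i,\qquad b_i=h_i+(1-\epsilon/2)\,\dot r/r\in\cK,
\]
where the matrix $\Theta$ is integrable.

By l'H\^opital's rule, $\dot x/\dot r$ and $x/r$ have the same limit. So $g(\nabla f,\nabla r)=-\dot r$ is asymptotic to $|\nabla f|$, and $x(t)$ satisfies~\eqref{eq_test} for large $t$. Hence at least $\iota(w_*)$ of the $h_i$ are $\le(1-\epsilon)|\nabla f|/r$, and the corresponding $b_i$ are negative.

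Choose $T$ so that every $b_i$ has constant sign on $[T,\infty)$ and $\int_T^\infty|\Theta|\,dt<1$, in the operator norm of the maximum norm. Suppose that $w_i(T)=0$ for all $i$ with $b_i>0$. Apply variation of constants from $T$ for these indices, and from $+\infty$ for the others. We obtain
\[
\sup_{t\geq T}|w|\le\Big(\int_T^\infty|\Theta|\,dt\Big)\sup_{t\ge T}|w| ,
\]
so $w=0$. Thus $W$ is determined by at most $d-1-\iota(w_*)$ linear functionals, and $\dim\Sigma\le d-\iota(w_*)$.

\subsection{The general case}

Let $S$ be one of the submanifolds that Theorem~\ref{thm_structure} provides for $C$. Let $l$ be the maximal rank of the $C^1$ map $\varphi^\infty|_S$. It is attained on an open subset of $S$. By the constant rank theorem, $C$ contains a submanifold of dimension $l$, and for some $w_*\in C$ the set $W^s_+(\{w_*\})$ contains a submanifold of dimension $\dim S-l$. Hence $\dim S\le\dim C+d-\iota(w_*)$. \qed

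\appendix

\section{A center-stable manifold theorem with unbounded rates}

The rates $\lambda_i$ in~\eqref{eq_chart_system} may blow up at the limit point, so the usual center-stable manifold theorem does not apply. We prove the version we need by combining Wa\.zewski's retract argument~\cite{Waz} with an invariant cone.

Let $I=I_0\sqcup I_+\sqcup I_1$ be finite, with $I_+\neq\emptyset$, and let $|\cdot|$ denote the maximum norm. For $\zeta\in\R^I$ write $c=(\zeta_i)_{i\in I_0}$ and $\sigma=\sum_{j\in I_+}\zeta_j$. Let $B$ be a bounded open box containing a point $(c^\infty,0)$, and let $Q=\{\zeta\in B:\zeta_j>0\text{ for }j\in I_+\}$. On $Q$ consider the system
\[
\zeta_i'=\lambda_i(\zeta)\zeta_i+R_i(\zeta),
\]
with time $s$, under the following assumptions.
\begin{itemize}
\item For $i\in I_0$, $\lambda_i=0$. For $i\notin I_0$, $\lambda_i=U_i/\chi_i$, where $U_i$ is analytic and nowhere zero near $\overline B$, and $\chi_i$ is a monomial in the $\zeta_j$, $j\in I_+$.
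\item $R_i=\sum_{j\in I_+}\zeta_j^2R_{ij}$ with $R_{ij}$ analytic near $\overline B$.
\item For $j\in I_+$, $R_j=0$ and $U_j<0$. Moreover $I_+$ can be ordered so that each such $\chi_j$ contains only variables preceding $\zeta_j$.
\end{itemize}
Let $I_u$ and $I_s$ be the sets of $i\notin I_0$ with $U_i>0$ and $U_i<0$, respectively, and put $v_i=\zeta_i/\chi_i$. Given $\varepsilon>0$ and $c^0$ with $|c^0-c^\infty|<\varepsilon$, define
\[
\cN=\big\{\zeta\in Q:\ |c-c^0|+\sigma<\varepsilon,\ \ |v_i|<\varepsilon\text{ for }i\in I_s,\ \ |v_i|\le\varepsilon\text{ for }i\in I_u\big\}.
\]
Let $\Sigma$ be the set of points whose orbit is defined and lies in $\cN$ for all $s\ge0$.

\begin{lemma}\label{lemma_center_stable}
If $\varepsilon$ is small enough, then for every such $c^0$:
\begin{itemize}
\item[(a)] $\Sigma$ is a $C^1$ submanifold of codimension $\#I_u$.
\item[(b)] Each orbit in $\Sigma$ converges to a point $(c(\infty),0)\in B$, and $c(\infty)$ is a $C^1$ function on $\Sigma$.
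\item[(c)] Solutions of the variational equation that are tangent to $\Sigma$ are bounded.
\end{itemize}
\end{lemma}

\begin{proof}
Implied constants below do not depend on $\varepsilon$ or $c^0$. Fix $\gamma>0$ with $|\lambda_i|\ge4\gamma$ on $Q$ for all $i\notin I_0$. For small $\varepsilon$ we have $\overline\cN\subset B$. Write $\zeta=(\zeta^s,\zeta^u)$, where $\zeta^u=(\zeta_i)_{i\in I_u}$ and $\zeta^s$ collects all other coordinates. Since $I_+\subset I_s$, the set $\cN$ fibers over an open set $\cN^s$ in the space of $\zeta^s$, and $v^u=(v_i)_{i\in I_u}$ identifies each fiber with the cube $[-\varepsilon,\varepsilon]^{I_u}$.

\medskip

\noindent\textbf{Step 1.} Every fiber meets $\Sigma$.

\smallskip

No $\zeta_j$ with $j\in I_+$ can approach zero in finite time. This follows by induction along the ordering of $I_+$, since $\lambda_j$ is bounded as long as the preceding variables stay away from zero.

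On $\overline\cN\cap Q$ we have $\sigma'\le-4\gamma\sigma$ and $|c'|=O(\varepsilon)\sigma$, so $|c-c^0|+\sigma$ decreases. Also $\zeta_j'=U_jv_j=O(\varepsilon)$ for $j\in I_+$, so $\chi_i'=O(\varepsilon)$ and
\[
\chi_iv_i'=U_iv_i+R_i-v_i\chi_i'=U_iv_i+O(\varepsilon^2).
\]
Hence, at points where $|v_i|=\varepsilon$, the derivative of $|v_i|$ is non-zero and has the sign of $U_i$.

So an orbit can leave $\cN$ only through $\{|v^u|=\varepsilon\}$, and it leaves immediately and transversally on reaching that set. The exit time is therefore continuous where it is finite. If all orbits starting in some fiber left $\cN$, the value of $v^u$ at the exit would retract the cube onto its boundary, which is impossible. If $I_u=\emptyset$, no orbit leaves and $\Sigma=\cN$.

\medskip

\noindent\textbf{Step 2.} The cone estimate.

\smallskip

Let $\Delta=\zeta-\tilde\zeta$ be the difference of two orbits in $\Sigma$. A tilde denotes evaluation at $\tilde\zeta$. For $i\notin I_0$,
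\[
\Delta_i'=\lambda_i\Big(\Delta_i+\tilde\lambda_i\tilde\zeta_i\big(\tilde\lambda_i^{-1}-\lambda_i^{-1}\big)+\lambda_i^{-1}(R_i-\tilde R_i)\Big).
\]
Here $\tilde\lambda_i\tilde\zeta_i=\tilde U_i\tilde v_i=O(\varepsilon)$, and $\lambda_i^{-1}=\chi_i/U_i$ is bounded and Lipschitz on $B$. On the segment between the two orbits $\sigma\le\varepsilon e^{-4\gamma s}$, and $|DR_i|=O(\sigma)$. Therefore
\begin{equation}\label{eq_cone}
\begin{aligned}
\Delta_i'&=\lambda_i\big(\Delta_i+O(\varepsilon)|\Delta|\big)&&\text{for }i\notin I_0,\\
\Delta_i'&=O(\varepsilon)\,e^{-4\gamma s}|\Delta|&&\text{for }i\in I_0 .
\end{aligned}
\end{equation}
The same computation, with derivatives in place of differences, gives~\eqref{eq_cone} for every solution $\Delta$ of the variational equation along an orbit in $\Sigma$.

For small $\varepsilon$, at any time when $|\Delta_i|=|\Delta|>0$, we get
\[
|\Delta_i|'\ge2\gamma|\Delta|\quad\text{if }i\in I_u,\qquad\qquad
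|\Delta_i|'\le\gamma e^{-4\gamma s}|\Delta|\quad\text{if }i\notin I_u .
\]
So if $\Delta\neq0$ and $|\Delta^u|\ge|\Delta^s|$ at some time, this inequality persists and $|\Delta|$ grows exponentially. Consequently every bounded $\Delta$ satisfies
\begin{equation}\label{eq_bounded}
|\Delta^u(s)|\le|\Delta^s(s)|\quad\text{and}\quad|\Delta(s)|\le e^{1/4}|\Delta(0)|\qquad\text{for all }s\geq0.
\end{equation}
Differences of orbits in $\Sigma$ are bounded. Together with Step~1, this shows that $\Sigma$ is the graph of a $1$-Lipschitz map $\Phi$ on $\cN^s$.

\medskip

\noindent\textbf{Step 3.} Regularity.

\smallskip

Let $\zeta=(a,\Phi(a))$, and let $\mathcal E$ be the vector space of initial values of bounded solutions of the variational equation along its orbit. By~\eqref{eq_bounded}, $\mathcal E$ is the graph of a linear map $A$ defined on some subspace. Take $a_n\neq\tilde a_n$, both tending to $a$. Since the flow is $C^1$ at each fixed time, \eqref{eq_bounded} shows that every limit of the normalized differences of the points $(a_n,\Phi(a_n))$ and $(\tilde a_n,\Phi(\tilde a_n))$ lies in $\mathcal E$. As $\Phi$ is Lipschitz, it follows that $A$ is defined everywhere and that
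\[
\Phi(a_n)-\Phi(\tilde a_n)-A(a_n-\tilde a_n)=o(|a_n-\tilde a_n|).
\]
So $\Phi$ is strictly differentiable at every point, hence $C^1$, and $T_\zeta\Sigma=\mathcal E$. This proves (a) and (c).

\medskip

\noindent\textbf{Step 4.} Limits.

\smallskip

Along an orbit in $\Sigma$, each $\zeta_i$ with $i\notin I_0$ is bounded and satisfies $\zeta_i'=\lambda_i(\zeta_i+o(1))$, where $\lambda_i$ has constant sign and $|\lambda_i|\ge4\gamma$. For either sign this forces $\zeta_i\to0$. Furthermore $c(\infty)=c(0)+\int_0^\infty(R_i(\zeta(s)))_{i\in I_0}\,ds$. By~\eqref{eq_bounded}, the integrand and its derivative with respect to the initial point in $\Sigma$ are $O(e^{-4\gamma s})$, uniformly on $\Sigma$. This proves (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHW} E.~M. Achour, U.~L. Hryniewicz and M.~Westdickenberg, \emph{Avoidance of non-strict saddle points by blow-up}, arXiv:2511.23268.

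\bibitem{CMR} F.~Cano, R.~Moussu and J.-P. Rolin, \emph{Non-oscillating integral curves and valuations}, J. Reine Angew. Math. \textbf{582} (2005).

\bibitem{Ding} Y.~Ding, \emph{Non-oscillation of real analytic gradient trajectories}, arXiv:2612.21513.

\bibitem{DJK} T.~Do, A.~Jentzen and B.~Kuckuck, \emph{Non-oscillation of gradient trajectories for definable potentials}, arXiv:2612.33902.

\bibitem{vdD2} L.~van den Dries, \emph{$T$-convexity and tame extensions II}, J. Symbolic Logic \textbf{62} (1997).

\bibitem{vdD} L.~van den Dries, \emph{Tame topology and o-minimal structures}, Cambridge University Press, 1998.

\bibitem{vdDL} L.~van den Dries and A.~H. Lewenberg, \emph{$T$-convexity and tame extensions}, J. Symbolic Logic \textbf{60} (1995).

\bibitem{vdDM} L.~van den Dries and C.~Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J. \textbf{84} (1996).

\bibitem{GS} D.~Yu. Grigoriev and M.~F. Singer, \emph{Solving ordinary differential equations in terms of series with real exponents}, Trans. Amer. Math. Soc. \textbf{327} (1991).

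\bibitem{KMP} K.~Kurdyka, T.~Mostowski and A.~Parusi\'nski, \emph{Proof of the gradient conjecture of R.~Thom}, Ann. of Math. \textbf{152} (2000).

\bibitem{Lev} N.~Levinson, \emph{The asymptotic nature of solutions of linear systems of differential equations}, Duke Math. J. \textbf{15} (1948).

\bibitem{LR} J.-M. Lion and J.-P. Rolin, \emph{Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles}, Ann. Inst. Fourier \textbf{47} (1997).

\bibitem{Loj} S.~{\L}ojasiewicz, \emph{Sur les trajectoires du gradient d'une fonction analytique}, Seminari di Geometria 1982--1983, Universit\`a di Bologna, 1984.

\bibitem{LRSV} L.~L\'opez-Hernanz, J.~Rib\'on, F.~Sanz S\'anchez and L.~Vivas, \emph{Stable manifolds of biholomorphisms in $\mathbb C^n$ asymptotic to formal curves}, arXiv:2002.07102.

\bibitem{MR} M.~Matusinski and J.-P. Rolin, \emph{Generalised power series solutions of sub-analytic differential equations}, C. R. Math. \textbf{342} (2006), 99--102.

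\bibitem{Par} A.~Parusi\'nski, \emph{Lipschitz stratification of subanalytic sets}, Ann. Sci. \'Ecole Norm. Sup. \textbf{27} (1994).

\bibitem{PS} A.~Pillay and C.~Steinhorn, \emph{Definable sets in ordered structures I}, Trans. Amer. Math. Soc. \textbf{295} (1986).

\bibitem{Shub} M.~Shub, \emph{Global stability of dynamical systems}, Springer, 1987.

\bibitem{Sz} Z.~Szafraniec, \emph{On the stable set of an analytic gradient flow}, arXiv:2001.07192.

\bibitem{Waz} T.~Wa\.zewski, \emph{Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires}, Ann. Soc. Polon. Math. \textbf{20} (1947).

\end{thebibliography}

\end{document}
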